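\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{informal}{Theorem~\ref{thm:main} (informal)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Why Can Limited Randomness Be Exploited\\ in a World without One-Way Functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player who has no optimal pure action in a two-player zero-sum game needs new
coin tosses every time the game is repeated. If both players are computationally
bounded, a pseudorandom generator can supply them. Hub\'a\v{c}ek, Naor and Ullman
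proved a converse: if (infinitely-often) one-way functions do not exist, then any
efficient strategy of such a player that uses $o(n)$ random bits in $n$ stages
can be efficiently exploited. Their proof invokes an algorithm for learning
adaptively changing distributions, which in turn invokes the distributional
inversion theorem of Impagliazzo and Luby.

We prove the same theorem in about a page, using neither result. We start from an
ordinary inverter, which may return whichever preimage it likes, and the analysis
consists of a telescoping sum, a union bound and Chebyshev's inequality. It gives
a gain of $\Omega(1/n)$ in average payoff against up to $\gamma n$ random bits,
where $\gamma>0$ depends only on the game.
\end{abstract}

\tableofcontents

\section{Introduction}

The minmax theorem lets each player of a finite zero-sum game secure its value,
but in general only by randomizing. When the game is played $n$ times, the obvious
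way to do so consumes a number of random bits linear in $n$. Budinich and
Fortnow~\cite{BF11} showed that in matching pennies this cost is unavoidable
against an unbounded opponent, while against a polynomial-time opponent a
pseudorandom generator reduces it to $n^{\delta}$ bits for any $\delta>0$.

Hub\'a\v{c}ek, Naor and Ullman~\cite{HNU15} extended this study to general games.
Their theorems on the equilibria of unbounded players have short, direct proofs.
Their main computational theorem \cite[Theorem~4]{HNU15} lies deeper. It says that
in zero-sum games the saving in randomness \emph{requires} one-way functions. They
derive it from the learning algorithm of Naor and Rothblum~\cite{NR06}, and that
algorithm rests on the theorem of Impagliazzo and Luby~\cite{IL89} that, without
one-way functions, one can sample almost uniform preimages of any efficiently
computable function.

In this work we prove the theorem directly. The only cryptographic fact we use is
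Yao's textbook amplification of inverters. The earlier proof needs it too, and we
include its short proof in Appendix~\ref{app:yao}.

\subsection{Our Results}

Following~\cite{HNU15}, we call the row player Rowena and the column player Colin.
Colin draws a secret seed of $s$ random bits, and computes each of his $n$ actions
efficiently from the seed and the history of play.

\begin{informal}
Fix a finite two-player zero-sum game of value $v$ in which Colin has no optimal
pure action, and suppose that almost (that is, infinitely-often) one-way functions
do not exist. Against every efficient strategy of Colin with $s\le\gamma n$, and in
particular with $s=o(n)$, Rowena has an efficient strategy with expected average
payoff $v+\Omega(1/n)$. The constant $\gamma>0$ depends only on the game.
\end{informal}

\noindent
Here ``efficient'' may be read uniformly or non-uniformly, with the same reading
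for strategies and for one-way functions (see Section~\ref{sec:background}). As
in~\cite{HNU15}, it follows that such a strategy of Colin is not part of any
computational Nash equilibrium.

\paragraph{The hypothesis on the game.}
The statement in~\cite{HNU15} assumes that there is no weakly dominant pure
strategy. Its proof uses this only to infer that every pure action of Colin has a
reply worth more than $v$, which is our hypothesis. That inference can fail, and
whenever it does the conclusion fails too (see Section~\ref{sec:exploit}). So our
statement corrects the wording, and it covers every game for which the conclusion
can hold.

\paragraph{The idea of the proof.}
At a random stage, almost all seeds consistent with the history predict Colin's
next action correctly, because the wrong ones are eliminated and there are only
$2^s$ to begin with. An inverter finds a consistent seed, but it might always find
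one of the few wrong ones. For example, suppose Colin plays Heads throughout,
except that with probability about $1/n$ he plays Tails at one random stage. After
any run of Heads, some consistent seed predicts Tails.

The earlier proof overcomes this by making the inverter's answer almost uniform.
We need much less, namely that the answer avoid one small set of \emph{bad} seeds:
those that predict wrongly, and those on which the inverter fails. Rowena imposes
random parity constraints on the seed, as many as the inverter manages to satisfy.
For a suitable number of constraints, some seed survives (Chebyshev) and no bad
seed does (union bound). It then makes no difference which seed the inverter
returns.

\subsection{Other Related Work}

The ingredients of the proof are known. Appending a hash of the input to a
function, guessing the hash value, and searching over its length is the device of
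Impagliazzo and Luby~\cite{IL89} and of Impagliazzo and Levin~\cite{IL90}. Valiant
and Vazirani~\cite{VV86} had earlier thinned out sets of witnesses with random
parities. Tracking the number of consistent seeds is the halving argument of online
prediction~\cite{BF72,Lit88}, which appears for matching pennies in~\cite{BF11}
and in terms of entropy in~\cite{NR06}. The plan of playing safely at all stages
but one is from~\cite{HNU15}. Our contribution is the analysis in
Lemma~\ref{lem:predict}, which removes wrong predictions and failures of the
inverter by the same union bound and never determines the distribution of the
inverter's answer.

The closest later work is that of Hirahara and Nanashima~\cite{HN23}, who improve
the Naor--Rothblum learner using the universal extrapolation of~\cite{IL90}. The
shortest other route we know skips the learner, and combines the halving argument
with the next-symbol sampler that follows from~\cite{IL89} (see
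\cite[Theorem~4.7]{MMP26} for a recent statement). On each of these routes the
difficulty lies in a quoted theorem that approximates a conditional distribution in
statistical distance. We neither quote nor reprove such a theorem.

For matching pennies alone, \cite{HNU15} give a second proof through the
equivalence of pseudorandom generators and one-way functions~\cite{HILL99}. It
tolerates $n-1$ random bits, a threshold that our general argument does not reach.
For unbounded players, the tradeoff between entropy and payoff was determined by
Neyman and Okada~\cite{NO00}.

\section{Notation and Background}\label{sec:background}

The word \emph{efficient} means either probabilistic time polynomial in $n$
throughout the paper, or randomized circuits of size polynomial in $n$ throughout
the paper. The proofs are the same in both cases. The choice applies alike to
strategies, functions and inverters. This convention is implicit in the proof
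in~\cite{HNU15}, whose sampler runs Colin's strategy. All algorithms receive $1^n$.

\subsection{Game Theoretic Background}

Let $G=\langle(A_1,A_2),u\rangle$ be a finite two-player zero-sum game, in which
Colin pays Rowena $u(a,b)$ when she plays $a\in A_1$ and he plays $b\in A_2$. Let
$v$ be its value, and put
\[
\Delta=\min_{b\in A_2}\max_{a\in A_1}u(a,b)-v,
\qquad
D=\max u-\min u .
\]
Then $0\le\Delta\le D$, and $\Delta>0$ exactly when Colin has no optimal pure
action.

\begin{definition}[repeated game]
In $G^n$ the game $G$ is played for $n$ stages, both players see the history of
past actions, and the payoff is the average over the stages. An \emph{efficient
strategy with $s=s(n)$ random bits} is an efficiently computable family of
deterministic functions $\{C_n\}$. The player draws a uniform \emph{seed}
$r\in\{0,1\}^s$ once, and plays $C_n(h,r)$ after each history $h$.
\end{definition}

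\begin{definition}[computational Nash equilibrium~\cite{DHR00,HNU15}]
A pair of efficient strategies is a \emph{computational Nash equilibrium} if, for
every efficient deviation of either player, the gain in that player's expected
payoff is bounded above by a negligible function of $n$.
\end{definition}

Like~\cite{HNU15}, we take it that the players can efficiently approximate their
minmax strategies in $G$. Thus Rowena can sample a mixed action $\mu_n$ that earns
at least $v-n^{-2}$ against every action, and Colin can likewise hold her to
$v+n^{-2}$. This is automatic for circuits, and for machines when the payoffs are
rational: round the probabilities to $O(\log n)$ binary digits.

\subsection{Cryptographic Background}

A function of $n$ is \emph{negligible} if it is eventually below every inverse
polynomial, and \emph{noticeable} if it is eventually above some inverse
polynomial. An inverter for a function $f$ \emph{succeeds} on $z$ if it outputs
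some element of $f^{-1}(z)$, and otherwise it \emph{fails}. Success can be checked
by evaluating $f$.

\begin{definition}[almost one-way function]
Let $f_n\colon\{0,1\}^{k(n)}\to\{0,1\}^*$ be efficiently computable, with $k$
polynomially bounded. It is \emph{almost one-way} if for every efficient inverter
and every positive polynomial $p$ there are infinitely many $n$ for which the
inverter succeeds on $f_n(x)$, for uniform $x$, with probability less than
$1/p(n)$.
\end{definition}

\begin{proposition}[Yao~\cite{Yao82}]\label{prop:yao}
If almost one-way functions do not exist, then every efficiently computable $f_n$
has an efficient inverter that, for all large $n$, fails on $f_n(x)$ with
probability at most $n^{-2}$, over uniform $x$ and the inverter's coins.
\end{proposition}

\noindent
Nothing is promised about which preimage is returned.

\section{Low-Randomness Strategies in Repeated Two-Player Zero-Sum Games}

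Fix an efficient strategy $\{C_n\}$ of Colin with $s=s(n)$ random bits. We first
predict one of his actions, and then turn the prediction into payoff.

\subsection{Prediction from an Ordinary Inverter}

In \emph{passive play}, Colin uses a uniform seed $r$ and Rowena draws her actions
independently from $\mu_n$. Let $h_i$ be the history after $i$ stages. Let $N$ be
the power of two with $n/2<N\le n$, so that fair coins can sample
$\{0,\dots,N-1\}$ uniformly.

\begin{lemma}\label{lem:predict}
If almost one-way functions do not exist, then there is an efficient algorithm $P$
such that for all large $n$, in passive play and for an independent uniform
$t\in\{0,\dots,N-1\}$,
\[
\Pr\bigl[P(h_t)\ne C_n(h_t,r)\bigr]\le 4\eps,
\qquad\text{where }\eps=\sqrt{(s+1)/n}.
\]
\end{lemma}

\begin{proof}
We may assume $\eps<1/4$, so $s<N$. Let $S(h)$ be the set of seeds
\emph{consistent} with a history $h$, that is, the seeds with which $C_n$ produces
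each of Colin's actions in $h$ from the part of $h$ before it. Write $y_{\le j}$
for the first $j$ bits of a vector $y$. Define
\[
f_n(t,j,w,x,M)=\bigl(h,\;M,\;(Mx)_{\le j}\bigr),
\]
where $t,j\in\{0,\dots,N-1\}$, $x\in\FF_2^s$, $M\in\FF_2^{N\times s}$, and $h$ is
the history of $t$ stages of passive play in which Rowena's coins are $w$ and
Colin's seed is $x$. Let $I$ be the inverter for $f_n$ given by
Proposition~\ref{prop:yao}.

\medskip\noindent\emph{The predictor.}
On input $h$, the algorithm $P$ draws uniform $M\in\FF_2^{N\times s}$ and
$y\in\FF_2^N$, and one string of coins to use in all calls to $I$. It finds the
largest $j<N$ for which $I$ succeeds on $(h,M,y_{\le j})$. The preimage returned
contains a seed $x\in S(h)$ with $(Mx)_{\le j}=y_{\le j}$, and $P$ outputs
$C_n(h,x)$. If there is no such $j$, it outputs an arbitrary action.

\medskip\noindent\emph{Few seeds are bad.}
Put $h=h_t$ and $S=S(h)$. Call a seed $x\in S$ \emph{bad} if
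\begin{itemize}
\item[(a)] $C_n(h,x)\ne C_n(h,r)$, or
\item[(b)] $I$ fails on $(h,M,(Mx)_{\le j})$ for some $j<N$.
\end{itemize}
The set $B$ of bad seeds does not depend on $y$.

The seeds of type (a) form the set $S(h_t)\setminus S(h_{t+1})$. The sets $S(h_i)$
decrease and always contain $r$. Since $1-z\le\ln(1/z)$, every play satisfies
\begin{equation}\label{eq:telescope}
\sum_{i=0}^{n-1}\left(1-\frac{|S(h_{i+1})|}{|S(h_i)|}\right)
\le\ln\frac{|S(h_0)|}{|S(h_n)|}\le s .
\end{equation}
So the expected fraction of $S$ that is of type (a) is at most $s/N$.

Given $t$, $w$, $h$, $M$ and the coins of $I$, the true seed $r$ is uniform on $S$.
The expected fraction of type (b) is therefore the probability that $r$ itself is
of type (b). For uniform $j$, the triple $(h,M,(Mr)_{\le j})$ is the image under
$f_n$ of a uniform input, so summing over $j$ bounds this probability by
$N\cdot n^{-2}\le1/N$. Altogether,
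\begin{equation}\label{eq:bad}
\E\bigl[\,|B|/|S|\,\bigr]\le(s+1)/N\le2\eps^2 .
\end{equation}

\medskip\noindent\emph{The predictor avoids them.}
For the analysis only, let $\ell\ge0$ be the least integer with
$2^{-\ell}|S|\le1/\eps$. It is determined by $h$, and $\ell\le s<N$. Say that
$x\in S$ \emph{survives} if $(Mx)_{\le\ell}=y_{\le\ell}$.

If some seed survives and no bad seed survives, then $P$ is correct. Indeed, a
survivor is not of type (b), so $I$ succeeds on $(h,M,y_{\le\ell})$. Hence $P$
chooses some $j\ge\ell$, and the seed it obtains is also a survivor. That seed is
not of type (a).

With everything but $y$ fixed, each seed survives with probability $2^{-\ell}$. By
the union bound and~\eqref{eq:bad},
\[
\Pr[\text{some bad seed survives}]
\le\E\bigl[2^{-\ell}|B|\bigr]
\le\frac1\eps\E\bigl[\,|B|/|S|\,\bigr]\le2\eps .
\]
Now fix only $h$. If $\ell=0$, then every seed in $S$ survives. Otherwise the number
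of survivors has mean $\lambda=2^{-\ell}|S|>1/(2\eps)$. Its variance is at most
$\lambda$, because the vectors $Mx+y$ for $x\in S$ are uniform and pairwise
independent. By Chebyshev's inequality, the probability that no seed survives is at
most $1/\lambda<2\eps$. Adding the two bounds proves the lemma.
\end{proof}

The seed that $P$ obtains need not be close to uniform on $S$. If $S=\{x,x'\}$, then
with probability about $1/3$ the vectors $Mx$ and $Mx'$ agree with $y$ on prefixes
of the same length. An inverter that always succeeds and prefers $x$ then makes $P$
use $x$ with probability about $2/3$. A distributional inverter must remove such
biases, and the proof above is short because it can ignore them.

\subsection{From Prediction to Payoff}\label{sec:exploit}

\begin{theorem}\label{thm:main}
Let $G$ be a finite two-player zero-sum game of value $v$ in which Colin has no
optimal pure action, and let $\gamma=(\Delta/(10D))^2$. Suppose that almost one-way
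functions do not exist. For every efficient strategy of Colin that uses at most
$\gamma n$ random bits for all large $n$, Rowena has an efficient strategy whose
expected average payoff against it is at least $v+\Delta/(2n)$ for all large $n$.
\end{theorem}

\begin{proof}
Rowena draws a uniform $t\in\{0,\dots,N-1\}$. At stage $t+1$ she plays a best reply
to the action $P(h_t)$, and at every other stage she draws her action afresh from
$\mu_n$.

Each of the other stages earns her at least $v-n^{-2}$ in expectation. Stage $t+1$
earns her at least $v+\Delta$ if the prediction is correct, and at least
$v+\Delta-D$ in any case. The first $t$ stages are passive play, so by
Lemma~\ref{lem:predict} her expected total payoff is at least
\[
nv+\Delta-4D\sqrt{\gamma+1/n}-1/n .
\]
Since $4D\sqrt\gamma=2\Delta/5$, this is at least $nv+\Delta/2$ for all large $n$.
\end{proof}

The advantage $\Delta/(2n)$ is noticeable, and every strategy with $o(n)$ random
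bits meets the bound on the seed length. We also recover
\cite[Corollary~1]{HNU15}.

\begin{corollary}
Let $G$ and $\gamma$ be as in Theorem~\ref{thm:main}. If almost one-way functions do
not exist, then the repeated game has no computational Nash equilibrium in which
Colin uses at most $\gamma n$ random bits for all large $n$. The same holds with the
roles of the players exchanged.
\end{corollary}

\begin{proof}
Take any pair of efficient strategies in which Colin uses so few bits. Rowena can
deviate to earn at least $v+\Delta/(2n)$, and Colin can deviate to pay at most
$v+n^{-2}$. The gains from these two deviations add up to at least
$\Delta/(2n)-n^{-2}$, so they are not both bounded by negligible functions.
\end{proof}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r|c|c|c|}
\multicolumn{1}{r}{} & \multicolumn{1}{c}{Pass} & \multicolumn{1}{c}{Heads}
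 & \multicolumn{1}{c}{Tails}\\
\cline{2-4}
Pass  & $0$ & $0$  & $0$ \\ \cline{2-4}
Heads & $0$ & $1$  & $-1$\\ \cline{2-4}
Tails & $0$ & $-1$ & $1$ \\ \cline{2-4}
\end{tabular}
\caption{Rowena's payoffs in matching pennies with an option to pass.}
\label{fig:pass}
\end{figure}

\paragraph{The hypothesis on the game is necessary.}
If Colin has an optimal pure action, he can repeat it without any randomness, and no
strategy of Rowena earns more than $v$. Excluding weakly dominant actions does not
exclude this. In the game of Figure~\ref{fig:pass} neither player has a weakly
dominant action, yet Colin holds Rowena to the value $0$ by always passing.

\section{On Strong Exploitation}

\paragraph{Computationally unbounded players.}
Inequality~\eqref{eq:telescope} holds however Rowena plays. An unbounded Rowena can
therefore draw a uniform consistent seed at \emph{every} stage and reply to the
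action it predicts. The terms of~\eqref{eq:telescope} are her conditional
probabilities of error, so she errs at most $s$ times in expectation, and her
expected average payoff is at least $v+\Delta-Ds/n$.

\paragraph{Computationally efficient players.}
Lemma~\ref{lem:predict} applies only to the histories of passive play, because
those are the histories on which $I$ is known to work. If Rowena acts on her
predictions at every stage, the histories may have a very different distribution.
Hub\'a\v{c}ek, Naor and Ullman ask whether an efficient Rowena can nevertheless gain
a constant in average payoff. Our argument does not answer that question.

\appendix

\section{Amplifying an Inverter}\label{app:yao}

We give the standard proof of Proposition~\ref{prop:yao} (compare
\cite[Section~2.3]{Gol01}), with the quantifiers used in this paper.

\begin{proof}[Proof of Proposition~\ref{prop:yao}]
Let $m=n^3$ and $F_n(x_1,\dots,x_m)=(f_n(x_1),\dots,f_n(x_m))$. As $F_n$ is not
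almost one-way, there are an efficient $A$ and a polynomial $p=p(n)$ such that $A$
inverts $F_n$ with probability at least $1/p$ for all large $n$.

A \emph{trial} on $z$ does the following for each $i\le m$. It puts $z$ in position
$i$, fills the other positions with images of fresh uniform inputs, runs $A$, and
checks whether the $i$th part of the answer is a preimage of $z$. Call $x$
\emph{hard} if a trial on $f_n(x)$ finds a preimage with probability less than
$\tau=1/(2mp)$, and let $\delta$ be the fraction of hard inputs.

For uniform $x_1,\dots,x_m$ and each $i$, the probability that $x_i$ is hard and $A$
succeeds on $F_n(x_1,\dots,x_m)$ is at most $\tau$. Hence
\[
\frac1p\le(1-\delta)^m+m\tau\le e^{-\delta m}+\frac1{2p},
\]
which gives $\delta\le\ln(2p)/n^3$. The inverter that runs $\lceil n/\tau\rceil$
independent trials is efficient. It fails with probability at most
$\delta+e^{-n}$, which is at most $n^{-2}$ for all large $n$.
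\end{proof}

\end{document}
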